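# Distribution-Free Off-Policy Evaluation with Strategic Agents via Randomized Local Disclosure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) when rejected agents receive recommendations and may change their covariates in response. Vo et al. (2026a) gave a consistent estimator for finitely many covariate values and a scalar, conditionally log-normal cost sensitivity. They left vector- and matrix-valued sensitivities open. We show that randomizing the recommendations, with the logging policy unchanged, can replace the distributional assumption. Our estimator allows general covariates and $K$ sensitivities with an arbitrary joint law. Given a consistent outcome model or overlap, it is consistent if either a working cost model is correct or the available recommendations are rich enough. We also determine the minimax rates for targets whose recommendations each involve one sensitivity. For $K\ge2$ and a $\beta$-Hölder density, a single disclosure rule serves all such targets at rate $n^{-(\beta+1)/(2\beta+5)}$ when $\beta<2$. This exponent does not depend on $K$, and the rate changes form at $\beta=2$. Tailoring the rule to one target is strictly faster, and gives $n^{-1/2}$ when $K=1$. The lower bounds hold against adaptive disclosure with menus of any size.

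## 1 Introduction

A decision maker (DM), such as a bank, often has to assess a new policy using records collected under an old one. If applicants adapt to the policy (Hardt et al., 2016), the population described by these records is not the one the new policy will face. The DM must predict how agents would respond to incentives they have never been offered.

Vo et al. (2026a) approach this problem through local disclosure. The DM records an agent's covariates first, and shows rejected agents a menu of possible changes afterwards. Each agent's cost is a known function multiplied by a private scalar $\alpha$. With finitely many covariate values and $\alpha$ conditionally log-normal, they prove that the cost parameters and the policy value can be estimated consistently (their Theorems 2.6 and 3.2).

Three questions remain. First, their estimator is robust to errors in the outcome model, but both branches of its guarantee need the correct response model. Second, a scalar sensitivity forces all agents with the same covariates to rank changes by cost in the same order. Their Appendix B.2 poses feature-specific and matrix-valued sensitivities as an open problem. Third, consistency does not say how many agents are needed, or which disclosure rule is best.

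We answer these questions by randomizing the size of each recommended change. An agent who declines the whole menu reveals that their sensitivity vector lies in a known orthant. Suitable weights turn these events into an estimate of the value. The policy stays fixed, all disclosures are truthful, and each agent is seen once.

Our contributions are as follows.

- We prove consistency for arbitrary laws of vector- or matrix-valued sensitivities, while retaining the earlier guarantee when the log-normal model is right (Theorem 3.1). On a finite covariate space we bound the remaining bias and show that it cannot be removed in general (Proposition 3.3).
- We give upper and lower bounds on the error that match up to constants, for every smoothness level and every $K$ (Theorems 3.5 and 3.6).
- When covariate changes affect only the decision, we remove the outcome model and allow arbitrary confounding between costs and outcomes (Proposition 3.7).

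The appendices contain the proofs.

## 2 Strategic OPE under Randomized Disclosure

### 2.1 Problem Formulation

We keep the interaction protocol of Vo et al. (2026a,b) and enlarge the cost model. Agents are i.i.d., and all maps are measurable. An agent has base covariates $X$ in a Borel set $\mathcal X\subseteq\mathbb R^p$.

**Costs.** The agent has a private vector $\alpha\in(0,\infty)^K$ with unknown conditional law $F(\cdot\mid X)$. Moving from $x$ to $x'$ costs
$$c(x',x)=\langle\alpha,d(x',x)\rangle ,$$
where $d:\mathcal X^2\to\mathbb R^K$ is known and $d(x,x)=0$. The earlier model has $K=1$ and $F$ log-normal. Section 4 shows that random quadratic forms are also covered.

**Responses.** Under a policy $\pi:\mathcal X\to[0,1]$, the first decision is $T^b\sim\mathrm{Bernoulli}(\pi(X))$. If $T^b=1$, the final covariates and decision are $(X^s,T^s)=(X,1)$. Otherwise the agent sees a finite menu $x_1,\dots,x_k\neq X$, together with the values $\pi(x_l)$. With $x_0=X$, the agent takes the first index $l\ge0$ that maximizes $\pi(x_l)-c(x_l,X)$. If $l=0$, the agent stays and $(X^s,T^s)=(X,0)$. If $l\geq1$, then $X^s=x_l$ and $T^s\sim\mathrm{Bernoulli}(\pi(x_l))$.

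**Outcomes.** The outcome is $Y=h(X^s,T^s,Z)\in[-1,1]$, with $Z$ independent of everything else. Put $\mu(t,x)=\mathbb E\,h(x,t,Z)$.

**Objective.** The logs contain $n$ agents treated under a known policy $\pi_0$. A *target* is a policy $\pi$ together with a rule that assigns a menu to each $x$. We want $V(\pi)=\mathbb E_\pi Y$. If the target's rule is random, the DM draws its seed for each logged agent, and we condition on the seed along with $X$.

We call $x'$ a *type-$j$ point of size $\delta>0$* for $x$ if $d(x',x)=\delta e_j$, where $e_j$ is the $j$th unit vector. Such points are *pure*. The *break-even* of $x'$ under $\pi$ is $(\pi(x')-\pi(x))/\delta$. The agent prefers $x'$ to staying exactly when $\alpha_j$ is below the break-even.

### 2.2 Policy Value Decomposition

Let $\hat\mu$ be an outcome model with values in $[-1,1]$, fitted on an independent sample. Holding it fixed, write
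$$\Delta_\mu=\mathbb E_\pi|\hat\mu(T^s,X^s)-\mu(T^s,X^s)| .$$
Let $J_x(a)$ be the index chosen from the target's menu when $X=x$ and $\alpha=a$. This is defined for every $a\in\mathbb R^K$. Set
$$m(x)=\pi(x)\hat\mu(1,x)+(1-\pi(x))\hat\mu(0,x),\qquad \psi_x(a)=\big(m(x_{J_x(a)})-\hat\mu(0,x)\big)\mathbf 1\{J_x(a)\ne0\}.$$
Conditioning on the first decision gives
$$V_{\hat\mu}:=\mathbb E_\pi\hat\mu(T^s,X^s)=\mathbb E\big[m(X)+(1-\pi(X))\psi_X(\alpha)\big],\qquad |V_{\hat\mu}-V(\pi)|\le\Delta_\mu. \tag{1}$$
The function $\psi_x$ is known, bounded by 2, and constant on polyhedra. The difficulty is that $\alpha$ is unobserved.

### 2.3 Probing the Agents' Costs

For each $j$ and $x$, the DM fixes a closed set $\mathcal B_j(x)\subseteq[0,\infty)$ that contains 0. Each positive element must be the break-even under $\pi_0$ of some type-$j$ point. Write $u^\uparrow$ and $u^\downarrow$ for coordinatewise rounding up and down to these sets, with $u_j^\uparrow=\infty$ if no element is large enough.

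**The disclosure rule.** For every agent, the DM draws $U\in\mathbb R^K$ from a density $q_X$. A rejected agent is *probed* with probability $\eta\in[0,1]$, and otherwise gets a menu from any fixed rule. A probed agent is shown one type-$j$ point with break-even $U_j^\uparrow$, for each $j$ with $0<U_j^\uparrow<\infty$.

Let $I$ indicate probing, so that $\mathbb P(I=1\mid X)=\rho(X):=\eta(1-\pi_0(X))$. For a probed agent, let $A=1$ if $U^\uparrow$ is finite and the agent stays, and let $A=0$ otherwise.

Write $D=\partial_1\cdots\partial_K$. Call a smooth function $\phi$ on $\mathbb R^K$ *admissible* at $x$ if it vanishes whenever some coordinate is below a fixed number, and $D\phi$ is compactly supported and vanishes wherever $q_x$ does.

**Lemma 2.1 (Probing identity).** For a probed agent, $A=\mathbf 1\{U\le\alpha^\downarrow\}$. If $\rho(X)>0$ and $\phi$ is admissible at $X$, then
$$\mathbb E\Big[\frac{IA}{\rho(X)}\frac{D\phi(U)}{q_X(U)}\,\Big|\,X,\alpha\Big]=\phi(\alpha^\downarrow).$$

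This is a multivariate form of the inverse-density weighting of Lewbel (2000) and Lewbel, McFadden and Linton (2011).

We assume the following throughout. It holds automatically when $\mathcal X$ is finite.

**Assumption 2.2 (Finite weights).** $\Omega^2:=\mathbb E\big[(1-\pi(X))^2/\rho(X);\ \rho(X)>0\big]<\infty$.

Say that $a$ is *resolved* at $x$ if $\rho(x)>0$ and $J_x$ equals $J_x(a)$ on a neighborhood of $a^\downarrow$. Define the unresolved mass
$$\varepsilon(F)=\mathbb E\big[(1-\pi(X))\,F(\{a\text{ not resolved at }X\}\mid X)\big].$$
Suppose that $\eta>0$ and that the best response to the target is almost surely unique. Then $\varepsilon(F)=0$ in either of two cases.

1. Every $\mathcal B_j(x)$ is $[0,\infty)$. Then $a^\downarrow=a$.
2. Every $\mathcal B_j(x)$ contains $[0,B]$, and the target's points are pure with break-evens below $B$. Then rounding changes only the utilities of options that are strictly worse than staying at both $a$ and $a^\downarrow$.

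Neither case restricts the shape of $F$ or its dependence on $X$.

## 3 A Cost-Robust Estimator

Let $\hat F$ be a working model for $F$, fitted on an independent sample. It may be any conditional sub-probability measure on $(0,\infty)^K$, including a fitted log-normal or the zero measure. Let $\phi_x$ be an admissible approximation of $\psi_x$. Where $\rho(x)=0$, put $\phi_x=0$ and read $0/0$ as 0. With $\mathbb P_n$ the average over the logs, define
$$\hat V=\mathbb P_n\Big[m(X)+(1-\pi(X))\Big\{\frac{IA}{\rho(X)}\frac{D\phi_X(U)}{q_X(U)}+\int\big(\psi_X(a)-\phi_X(a^\downarrow)\big)\hat F(da\mid X)\Big\}\Big]. \tag{2}$$
The probes estimate the smooth part of $\psi_x$. The working model is used only for the remainder.

### 3.1 Consistency

The *universal rule* takes $q_x$ to be the product of $K$ standard Cauchy densities. It does not depend on $n$ or on the target.

Fix a smooth probability density $\omega$ supported in $[-1,1]^K$. Put $R=n^{1/(6K)}$ and $\omega_R(u)=R^K\omega(Ru)$, and let
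$$\phi_x=(\psi_x\mathbf 1_{[-R,R]^K})*\omega_R .$$
Write $\|F-F'\|$ for the total variation norm of $F(\cdot\mid X)-F'(\cdot\mid X)$, averaged over $X$.

**Theorem 3.1 (Consistency).** Let $F$ be arbitrary, and suppose $\|\hat F-\bar F\|\xrightarrow{p}0$ for some fixed $\bar F$. Under the universal rule, for every target,
$$|\hat V-V(\pi)|\le\Delta_\mu+4\min\big\{\|F-\bar F\|,\ \varepsilon(F)+\varepsilon(\bar F)\big\}+o_p(1).$$
In particular, if $\Delta_\mu\xrightarrow p0$, then $\hat V$ is consistent when either $\bar F=F$ or $\varepsilon(F)=\varepsilon(\bar F)=0$.

A standard correction makes the outcome model doubly robust.

**Lemma 3.2 (Outcome model).** Let an initial fit converge uniformly in probability to a bounded function $\bar\mu$. On an independent log of size $n$, regress its residuals on $(T^s,X^s)$ using $\lceil\sqrt n\rceil$ nearest neighbors. Add this regression to the fit and clip to $[-1,1]$. The resulting $\hat\mu$ has $\Delta_\mu\xrightarrow p0$ if either $\bar\mu=\mu$, or the target law of $(T^s,X^s)$ is absolutely continuous with respect to its logging law (overlap).

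For bounded outcomes and a convergent initial fit, these two results recover the guarantee of Vo et al. (2026a). Take any $\eta<1$, including $\eta=0$, and keep their rule for the unprobed agents. Their Theorem 2.6 and Scheffé's lemma give $\bar F=F$, and their overlap assumption implies ours. The second branch of Theorem 3.1 needs no model for $F$.

On a finite space, the bias is controlled by the spacing of the break-evens.

**Proposition 3.3 (Finite covariates).** Let $\mathcal X$ be finite, $K=1$, $\eta>0$, and $d(x',x)>0$ for $x'\ne x$.

(a) Suppose $F(\cdot\mid x)$ has a density bounded by $L$, and the target's menus have at most $k$ points, with break-evens below $B$. If $\mathcal B_1(x)$ meets $(t,t+w]$ for every $t\in[0,B)$ and every $x$ in the support of $X$, then $\varepsilon(F)\le kLw$.

(b) Fix $x$ with $\mathbb P(X=x)>0$ and $\pi(x)<1$. Suppose $\psi_x$, computed with the true $\mu$, jumps at a point $s>0$ that is not of the form
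$$\frac{\pi_0(x')-\pi_0(x'')}{d(x',x)-d(x'',x)},\qquad x',x''\in\mathcal X .$$
Then for every log-normal $F$ there is an $F'$ with a smooth density that gives a different value and the same law of the logs, under every disclosure rule.

In the situation of (b), the log-normal model determines the value through a feature of $F$ that no data can check.

### 3.2 Rates of Convergence

**Assumption 3.4 (Pure target).** We have $\eta>0$, and there are constants $k$, $\kappa$ and $B>1$ such that the following hold for almost every $x$ with $\pi(x)<1$.

- Every $\mathcal B_j(x)$ contains $[0,B]$.
- The target's menu has at most $k$ points, all pure. Their break-evens under $\pi$ are at most 1, and the ratios of their sizes are at most $\kappa$.

The number 1 only fixes the units of $\alpha$.

For $\beta>0$, let $r$ be the largest integer below $\beta$. The $C^\beta$ norm bounds all derivatives up to order $r$, and the $(\beta-r)$-Hölder constants of those of order $r$. The $C^0$ norm is the supremum norm. Let $\mathcal F(\beta,L)$ be the set of laws under which, given any $X=x$, every subvector of $\alpha$ has a density with $C^\beta$ norm at most $L$. Densities are extended by zero outside the positive orthant. No smoothness in $x$ is required.

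For $n\ge2$, define the rates $r_n$ and $r_n^*$ by this table.

| Case | $r_n$ (universal rule) | $r_n^*$ (tailored rule) |
|---|---|---|
| $K=1$ | $n^{-\frac{\beta+1}{2\beta+3}}$ | $n^{-1/2}$ |
| $K\ge2,\ 0\le\beta<2$ | $n^{-\frac{\beta+1}{2\beta+5}}$ | $n^{-\frac{\beta+1}{2\beta+4}}$ |
| $K\ge2,\ \beta=2$ | $n^{-1/3}(\log n)^{2(K-2)/3}$ | $n^{-3/8}$ |
| $K\ge2,\ \beta>2$ | $n^{-\frac{\beta+K-1}{2\beta+3K-1}}$ | $n^{-\frac{\beta+1}{2\beta+4}}$ |

**Theorem 3.5 (Upper bounds).** Let Assumption 3.4 hold, let $F\in\mathcal F(\beta,L)$, and take $\hat F=0$. Appendix B constructs functions $\phi_x$ for which the following hold, with $C$ depending only on $K,k,\kappa,B,\beta,L,\Omega$.

(a) Under the universal rule, $\mathbb E\big[|\hat V-V(\pi)|\ \big|\ \hat\mu\big]\le\Delta_\mu+Cr_n$.

(b) With $q_x$ tailored to the target and to $n$, $\mathbb E\big[|\hat V-V(\pi)|\ \big|\ \hat\mu\big]\le\Delta_\mu+Cr^*_n$.

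**Theorem 3.6 (Lower bounds).** Fix $K\geq1$, $\beta\ge0$, $B>1$, and $L\ge L_0(K,\beta)$. There is an instance with a known outcome function, a deterministic threshold policy $\pi_0$, and a family of targets satisfying Assumption 3.4 with $k=K$ and $\kappa=1$, for which the following hold. The disclosure rule may be randomized, may adapt to earlier agents, and may use finite menus of any size.

(a) For every rule and every $n\ge2$, some target in the family has
$$\inf_{\hat V}\sup_{F\in\mathcal F(\beta,L)}\mathbb E|\hat V-V(\pi)|\ge c_1r_n .$$

(b) For every rule and every target in the family, the same quantity is at least $c_1r_n^*$.

The constant $c_1>0$ depends only on $K$ and $\beta$.

Thus $r_n$ and $r_n^*$ are the minimax rates. In the worst case, larger menus and adaptivity improve only the constant. The same is true of using the identity of the chosen option, which the probe term in (2) ignores.

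The change at $\beta=2$ has a geometric explanation. Probes reveal orthants, whereas the boundaries between the target's options are oblique. For $\beta<2$, the hardest perturbation of $F$ lies along one boundary facet, which involves two coordinates whatever $K$ is. For $\beta>2$, it lies along the line where $K$ options tie. At $\beta=2$, about $(\log n)^{K-2}$ intermediate shapes are equally hard.

### 3.3 Confounded Outcomes

Vo et al. (2026a) name confounding as a second challenge. Probing removes it in the case of pure gaming, where the outcome depends on the reported covariates only through the decision.

**Proposition 3.7 (Pure gaming).** Suppose instead that $Y=Y(T^s)$, where $Y(0),Y(1)\in[-1,1]$ depend arbitrarily on $(X,\alpha)$. Let $\eta>0$, and let $\pi_0$ be bounded away from 0 and 1. Under the universal rule, the estimator in Appendix D uses no outcome model and is consistent whenever $\varepsilon(F)=0$. Under Assumption 3.4 and $F\in\mathcal F(0,L)$, its expected error is $O(n^{-1/3})$ for $K=1$ and $O(n^{-1/5})$ for $K\ge2$.

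## 4 Examples

**Matrix-valued sensitivity.** Let $\mathcal X=\mathbb R^p$ and $c(x+v,x)=v^\top\Lambda v$, where $\Lambda$ is a random positive definite matrix. This is the extension proposed in Appendix B.2 of Vo et al. (2026a). Let $\pi_0$ be logistic with nonzero slope, and put $K=p(p+1)/2$.

Choose directions $v_1,\dots,v_K$ along which $\pi_0$ strictly increases, such that the $v_jv_j^\top$ form a basis of the symmetric matrices. This is possible because no nonzero quadratic form vanishes on an open half-space. Put $\alpha_j=v_j^\top\Lambda v_j$, and let $d(x+v,x)$ be the coordinates of $vv^\top$ in this basis.

The point $x+tv_j$ has type $j$ and break-even $(\pi_0(x+tv_j)-\pi_0(x))/t^2$. This is continuous in $t>0$, tends to $\infty$ as $t\to0$, and tends to 0 as $t\to\infty$. So we may take $\mathcal B_j(x)=[0,\infty)$. The second branch of Theorem 3.1 then applies to **every law of $\Lambda$ given $X$ and every target without ties**, in whichever directions the target makes its recommendations.

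**Feature-specific sensitivity.** For $c(x',x)=\sum_j\alpha_j|x'_j-x_j|^r$, every single-feature change is pure. The German credit experiment of Vo et al. (2026a) uses menus of this form. When $r=1$, the break-evens are bounded by the slope of $\pi_0$, so the first part of Assumption 3.4 is a real restriction.

**Unknown cost shape.** Suppose each agent has a private positive cost $N(v)$ that is homogeneous of a known degree, and recommendations lie along $K$ fixed directions $v_j$. Then $\alpha_j=N(v_j)$ puts the problem in our form, with no further knowledge of $N$.

## 5 Related Work

**Evaluation with strategic agents.** The protocol and the problem are due to Vo et al. (2026a), who build on the explanations of Vo et al. (2026b). We know of no later work that removes their distributional assumption. Munro (2025) learns from sequential experiments on the policy. Rosenfeld and Rosenfeld (2024) optimize against a set of possible costs. Bong (2026) studies pure gaming and corrects thresholds for group-specific quadratic costs. The model-plus-correction form of (2) follows doubly robust estimation (Dudík et al., 2011).

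**Discrete choice.** Identifying latent heterogeneity from rich variation in payoffs is classical (Lewbel, 2000; Berry and Haile, 2009; Fox, 2021), and we do not claim that principle. Here the variation comes from disclosure alone. It also changes the size of each option, so the logged choices generally differ from the target's even when the break-evens agree. Scheid et al. (2026) study partial identification from finitely many choice sets, of which Proposition 3.3(b) is an elementary instance.

**Censored data.** Probes produce a form of multivariate current status data. Gao and Wellner (2013) give global rates for the MLE in that model, and Groeneboom et al. (2008) treat competing risks. Those works estimate distribution functions, whereas our target is the mass of an oblique polyhedron and the design is ours to choose. Our upper bound uses sparse tensor products in the manner of Smolyak (1963). The lower bound uses the competing-risks formula of Tsiatis (1975) and Le Cam's two-point method (Tsybakov, 2009).

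## 6 Conclusion and Discussion

Randomized recommendations allow policy evaluation without a parametric cost distribution, including for matrix-valued costs. The minimax rates measure the price of this generality, and the additional price of not knowing the target when the data are collected.

The distribution-free guarantees require that the logs contain probes and that suitable break-evens exist. The rates concern pure targets, and for other targets we prove only consistency. The estimator attaining the rates uses $\beta$, and its constants may grow exponentially in $K$. The lower bounds are worst-case over logging policies, so particular policies may allow faster estimation. Confounding remains open when covariate changes also affect the outcome directly.

## References

- Berry, S. T., and Haile, P. A. (2009). Nonparametric identification of multinomial choice demand models with heterogeneous consumers. NBER Working Paper 15276.
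- Bong, S. (2026). Strategic causal policy learning with manipulable eligibility. arXiv:2611.14572.
- Dudík, M., Langford, J., and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.
- Fox, J. T. (2021). A note on nonparametric identification of distributions of random coefficients in multinomial choice models. *Annals of Economics and Statistics*.
- Gao, F., and Wellner, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electronic Journal of Statistics* 7.
- Groeneboom, P., Maathuis, M. H., and Wellner, J. A. (2008). Current status data with competing risks: consistency and rates of convergence of the MLE. *Annals of Statistics* 36.
- Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. (2016). Strategic classification. *ITCS*.
- Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97.
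- Lewbel, A., McFadden, D., and Linton, O. (2011). Estimating features of a distribution from binomial data. *Journal of Econometrics* 162.
- Munro, E. (2025). Treatment allocation with strategic agents. *Management Science* 71.
- Rosenfeld, E., and Rosenfeld, N. (2024). One-shot strategic classification under unknown costs. *ICML*.
- Scheid, A., Wan, J., Aridor, G., Kallus, N., and Bibaut, A. (2026). Semiparametric inference on identification sets in choice modeling. arXiv:2607.21790.
- Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR* 148.
- Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5.
- Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *PNAS* 72.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
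- Vo, K. Q. H., Reddy, A. G., Rodemann, J., Chau, S. L., and Muandet, K. (2026a). Off-policy evaluation with strategic agents via local disclosure. *ICML*. arXiv:2606.07308.
- Vo, K. Q. H., Chau, S. L., Kato, M., Wang, Y., and Muandet, K. (2026b). Explanation design in strategic learning: sufficient explanations that induce non-harmful responses. *AISTATS*.

## Appendix A Consistency of $\hat V$

### A.1 Proof of Lemma 2.1

A probed agent stays exactly when $\alpha_j\ge U_j^\uparrow$ for every recommended type. This inequality is automatic if $U_j^\uparrow=0$, and false if $U_j^\uparrow=\infty$. Hence $A=\mathbf 1\{U^\uparrow\le\alpha\}$. The conditions $U_j^\uparrow\le\alpha_j$ and $U_j\le\alpha_j^\downarrow$ both say that $[U_j,\alpha_j]$ meets $\mathcal B_j(X)$. This proves the first claim.

Given $X$, the variables $I$, $U$ and $\alpha$ are independent. The expectation is therefore $\int_{u\le\alpha^\downarrow}D\phi(u)\,du=\phi(\alpha^\downarrow)$. ∎

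### A.2 Proof of Theorem 3.1

Condition on $\hat\mu$ and $\hat F$. By (1), (2) and Lemma 2.1,
$$\mathbb E\hat V-V_{\hat\mu}=\mathbb E\Big[(1-\pi(X))\int\big(\phi_X(a^\downarrow)-\psi_X(a)\big)(F-\hat F)(da\mid X)\Big]. \tag{3}$$
If $|\phi_x|\le2$ or $\hat F=0$, all terms of (2) other than the probe term are bounded. Taking the second moment of the probe term gives
$$\operatorname{Var}\hat V\le\frac Cn\Big(1+\Omega^2\sup_x\int\frac{(D\phi_x)^2}{q_x}\Big). \tag{4}$$

For the choice in Section 3.1, we have $|\phi_x|\le2$ and $|D\phi_x|\le CR^K$. The support of $\phi_x$ lies in $[-2R,2R]^K$, where $1/q_x\le CR^{2K}$. So the integral in (4) is at most $CR^{5K}=Cn^{5/6}$, and the variance tends to zero.

The integrand in (3) is bounded by 4, so the bias is at most $4\|F-\hat F\|$.

For the other bound, call $a$ *$n$-resolved* at $x$ if $\rho(x)>0$, the cube $a^\downarrow+[-1/R,1/R]^K$ lies in $[-R,R]^K$, and $J_x=J_x(a)$ on that cube. At such points the integrand in (3) vanishes, whatever $\hat\mu$ is. Define $\varepsilon_n$ as $\varepsilon$ was defined, using this notion. The bias is at most
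$$4\big(\varepsilon_n(F)+\varepsilon_n(\bar F)+\|\hat F-\bar F\|\big).$$
The $n$-resolved sets increase to the resolved set, so $\varepsilon_n(F)\to\varepsilon(F)$ and $\varepsilon_n(\bar F)\to\varepsilon(\bar F)$. Chebyshev's inequality and (1) finish the proof. ∎

### A.3 Proof of Lemma 3.2

Share weights equally among equidistant neighbors. The weights are then nonnegative, sum to one, and are at most $n^{-1/2}$. Replacing the initial fit by $\bar\mu$ therefore changes $\hat\mu$ uniformly by $o_p(1)$. Clipping cannot increase the error.

If $\bar\mu=\mu$, the correction at any point is a weighted mean of conditionally independent, centered errors. Its second moment is at most $n^{-1/2}$.

Under overlap, we use Stone's (1977) theorem. For every law of a Euclidean covariate and a bounded response, $k$-nearest-neighbor regression is $L^2$-consistent when $k\to\infty$ and $k/n\to0$. Applied to the response $Y-\bar\mu$, it gives $\hat\mu\to\mu$ in measure under the logging law. Absolute continuity and boundedness then give $\Delta_\mu\xrightarrow p0$. ∎

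### A.4 Proof of Proposition 3.3

(a) The upper envelope of the $k+1$ utilities has at most $k$ kinks, all below $B$. Away from them, $J_x$ is locally constant. If $a$ is unresolved, then $[a^\downarrow,a]$ contains a kink $s$. The set $\mathcal B_1(x)$ has an element in $(s,s+w]$. This element exceeds $a^\downarrow$, so it exceeds $a$. Thus $a\in[s,s+w)$, and these intervals have total mass at most $kLw$.

(b) Choose an interval around $s$ that contains none of the finitely many listed ratios and no other jump of $\psi_x$. Under $\pi_0$, all agents with $X=x$ and $\alpha$ in this interval respond identically to every menu.

Take a nonzero smooth function supported in the interval, odd about $s$, and nonnegative to the right of $s$. Add a small multiple of it to the density of $F(\cdot\mid x)$. The mass of the interval is unchanged, and so is the law of the logs. The integral of $\psi_x$ changes, and by (1) so does the value. ∎

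## Appendix B Proof of the Upper Bounds

Fix $x$ and suppress it. For a multi-index $\mathbf j$ of nonnegative integers, write $|\mathbf j|=\sum_ij_i$ and $j^*=\max_ij_i$. Define
$$b(\mathbf j)=|\mathbf j|+\beta j^*,\qquad v(\mathbf j)=|\mathbf j|+2j^*-2j_1 .$$

**Lemma B.1 (Near orthogonality).** Suppose $|g_{\mathbf j}|\le\sigma_{\mathbf j}2^{|\mathbf j|/2}\mathbf 1_{E_{\mathbf j}}$, where $E_{\mathbf j}$ is a product set whose $i$th side has measure at most $C2^{-j_i}$. Then $\|\sum g_{\mathbf j}\|_2^2\le C'\sum\sigma_{\mathbf j}^2$ for every finite sum.

*Proof.* The set $E_{\mathbf j}\cap E_{\mathbf j'}$ has measure $O(\prod_i2^{-\max(j_i,j_i')})$. Hence
$$\int|g_{\mathbf j}g_{\mathbf j'}|\le C''\sigma_{\mathbf j}\sigma_{\mathbf j'}\prod_i2^{-|j_i-j_i'|/2}.$$
Use $2\sigma_{\mathbf j}\sigma_{\mathbf j'}\le\sigma_{\mathbf j}^2+\sigma_{\mathbf j'}^2$ and sum the geometric series. ∎

### B.1 Reduction to wedges

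Let option $l$ have gain $g_l=\pi(x_l)-\pi(x)$ and size $\delta_l$. After permuting coordinates, suppose it has type 1. It is chosen over staying and over the other type-1 options when $a_1$ lies in some interval contained in $(0,1]$. Up to a null set of the positive orthant, it is chosen overall when, in addition, for all $i\geq2$,
$$a_i>\max\Big\{0,\ \max_{l'\text{ of type }i}\frac{g_{l'}-g_l+a_1\delta_l}{\delta_{l'}}\Big\}.$$
On the interval we have $g_l-a_1\delta_l>0$, so these thresholds lie in $[0,1]$. They are piecewise affine in $a_1$, with slopes in $[0,\kappa]$ and at most $k-1$ kinks in total.

So, almost everywhere on the positive orthant, $\psi$ is a linear combination of at most $k^2$ *wedges*, with coefficients bounded by 2. Up to a permutation of coordinates, a wedge is
$$W(a)=\mathbf 1\{s_0<a_1<s_1\}\prod_{i\ge2}\mathbf 1\{a_i>\ell_i(a_1)\}.$$
Here $[s_0,s_1]\subseteq[0,1]$, and each $\ell_i$ is affine, has slope in $[0,\kappa]$, and maps $[s_0,s_1]$ into $[0,1]$. The wedges do not depend on $\hat\mu$. We approximate each one separately, and let $\phi$ be the same linear combination of the approximations.

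### B.2 A multiscale expansion

Put $\epsilon=(B-1)/(1+\kappa)$. Take a smooth function supported in $[-\epsilon,\epsilon]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $\theta$ be its primitive, with $\theta(-\infty)=0$. Define
$$\theta_0=\theta,\qquad \theta_j(z)=\theta(2^jz)-\theta(2^{j-1}z)\quad(j\ge1).$$
Then $\sum_j\theta_j(z)=\mathbf 1\{z>0\}$ for $z\ne0$. For $j\ge1$, the function $\theta_j$ is supported in $|z|\le2^{1-j}\epsilon$. Integration by parts shows that it is orthogonal to polynomials of degree below $\beta$. Thus $W=\sum_{\mathbf j}W_{\mathbf j}$ almost everywhere, where
$$W_{\mathbf j}(a)=\big[\theta_{j_1}(a_1-s_0)-\theta_{j_1}(a_1-s_1)\big]\prod_{i\ge2}\theta_{j_i}\big(a_i-\ell_i(a_1)\big).$$
We use the coordinates $z_1=a_1$ and $z_i=a_i-\ell_i(a_1)$, which have unit Jacobian.

**Bias of a term.** We claim that, conditionally on $X=x$,
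$$\mathbb E|W_{\mathbf j}(\alpha)|\le C2^{-|\mathbf j|},\qquad |\mathbb EW_{\mathbf j}(\alpha)|\le C2^{-b(\mathbf j)}. \tag{5}$$
For each $i\ge2$ with $j_i=0$, write $\theta=1-(1-\theta)$ and expand. Each resulting product depends on a subvector of $z$ that includes $z_1$ and every $z_i$ with $j_i\ge1$. The density of this subvector has $C^\beta$ norm at most $CL$.

On the support of the first factor, the density vanishes unless $z_i\ge-B$. So each factor $1-\theta(z_i)$ may be restricted to $[-B,\epsilon]$. Every factor now has $L^1$ norm at most $C2^{-j_i}$, which proves the first bound.

If $j^*\ge1$ and $\beta>0$, integrate first in a coordinate with $j_i=j^*$. Subtract the Taylor polynomial of the density at the center of the corresponding $\theta_{j^*}$, treating the two translates separately if $i=1$. This gains a factor $2^{-\beta j^*}$ and proves the second bound. The first bound justifies integrating the series term by term.

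**Variance of a term.** We have
$$DW_{\mathbf j}=\partial_1\Big\{\big[\theta_{j_1}(a_1-s_0)-\theta_{j_1}(a_1-s_1)\big]\prod_{i\ge2}\theta'_{j_i}\big(a_i-\ell_i(a_1)\big)\Big\}.$$
This is bounded by $C2^{j^*+|\mathbf j|-j_1}=C2^{v(\mathbf j)/2}2^{|\mathbf j|/2}$. In the $z$ coordinates, it is supported on a product set with sides of measure at most $C2^{-j_i}$. By Lemma B.1, for every finite index set $\mathcal J$,
$$\Big\|\sum_{\mathcal J}DW_{\mathbf j}\Big\|_2^2\le C\sum_{\mathcal J}2^{v(\mathbf j)}. \tag{6}$$

By the choice of $\epsilon$, each $DW_{\mathbf j}$ is supported in $[-B,B]^K$, and $W_{\mathbf j}$ vanishes when some coordinate is below $-B$. Therefore $W_{\mathbf j}(a)=\int_{u\le a}DW_{\mathbf j}$ depends only on the values $\min(a_i,B)$. Since $\mathcal B_i\supseteq[0,B]$, it follows that $W_{\mathbf j}(\alpha^\downarrow)=W_{\mathbf j}(\alpha)$.

### B.3 The universal rule

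Let $\lambda=b+v=2\sum_{i\ge2}j_i+(\beta+2)j^*$. Approximate $W$ by $\sum_{\lambda(\mathbf j)\le N}W_{\mathbf j}$. For a constant $\gamma\in(0,1)$ chosen below, put
$$\zeta=b-\gamma\lambda,\qquad Z_m=\sum_{m-1<\lambda(\mathbf j)\le m}2^{-\zeta(\mathbf j)} .$$
We show that $Z_m\le C(m+1)^\nu$, where $\nu=K-2$ if $K\ge2$ and $\beta=2$, and $\nu=0$ otherwise.

- **$K=1$.** Take $\gamma=(\beta+1)/(\beta+2)$. Then $\zeta=0$ and $Z_m\le1$.
- **$K\ge2$, $\beta<2$.** Take $\gamma=(\beta+1)/(\beta+4)$. Then
$$\zeta=j_1+\frac{2-\beta}{4+\beta}\Big(\sum_{i\ge2}j_i-j^*\Big)\ge\frac{2-\beta}{4+\beta}\,(|\mathbf j|-j^*).$$
Fix the position of a largest coordinate and the values of the others. Raising the largest coordinate by one raises $\lambda$ by at least 2, so at most one value of it occurs in $Z_m$. Summing over the other coordinates gives $Z_m\le C$.
- **$K\ge2$, $\beta=2$.** Take $\gamma=1/2$, so that $\zeta=j_1$. Given $j_1$ and $j_3,\dots,j_K\le m$, at most one $j_2$ occurs in $Z_m$. Hence $Z_m\le2(m+1)^{K-2}$.
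- **$K\ge2$, $\beta>2$.** Take $\gamma=(\beta+K-1)/(\beta+2K)$. Then
$$\zeta=j_1+\frac{\beta-2}{\beta+2K}\sum_{i\ge2}(j^*-j_i).$$
Given $j_1$ and the differences $j^*-j_i$ for $i\ge2$, at most one $j^*$ occurs in $Z_m$. Hence $Z_m\le C$.

Since $b=\gamma\lambda+\zeta$ and $v=(1-\gamma)\lambda-\zeta$, we obtain
$$\sum_{\lambda>N}2^{-b}\le CN^\nu2^{-\gamma N},\qquad\sum_{\lambda\le N}2^{v}\le CN^\nu2^{(1-\gamma)N}.$$
The Cauchy density is bounded below on $[-B,B]^K$. So (3)–(6) give
$$\mathbb E|\hat V-V_{\hat\mu}|\le C\Big(N^\nu2^{-\gamma N}+\sqrt{N^\nu2^{(1-\gamma)N}/n}\Big).$$
Choose $N\ge1$ with $2^{(1+\gamma)N}\asymp n(\log n)^\nu$. The bound becomes $Cn^{-\gamma/(1+\gamma)}(\log n)^{\nu/(1+\gamma)}=Cr_n$. With (1), this proves Theorem 3.5(a).

### B.4 The tailored rule

Approximate $W$ by
$$W^N=\sum_{j^*\le N}W_{\mathbf j}=\big[\theta(2^N(a_1-s_0))-\theta(2^N(a_1-s_1))\big]\prod_{i\ge2}\theta\big(2^N(a_i-\ell_i(a_1))\big).$$
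By (5), the bias is at most $C\sum_{j^*>N}2^{-b(\mathbf j)}\le C2^{-(\beta+1)N}$.

As a function of $z$, the first derivative of $\theta(2^Nz)$ has $L^1$ norm $O(1)$, and the second has $L^1$ norm $O(2^N)$. Hence $\|DW^N\|_1\le C$ if $K=1$, and $\|DW^N\|_1\le C2^N$ if $K\ge2$.

Take $q$ proportional to $\sum_W|DW^N|$, or arbitrary if this sum is zero. Then
$$\int(D\phi)^2/q\le4\Big(\sum_W\|DW^N\|_1\Big)^2 .$$
Use (4) with $2^N\asymp\sqrt n$ if $K=1$, and with $2^N\asymp n^{1/(2\beta+4)}$ if $K\ge2$. This proves Theorem 3.5(b). ∎

## Appendix C Proof of the Lower Bounds

### C.1 The instance

Let $\mathcal X$ be the union of the nonnegative coordinate half-axes in $\mathbb R^K$. Put
$$X=0,\qquad d(x',0)=x',\qquad \pi_0(x)=\mathbf 1\{\|x\|\ge1/B\},\qquad Y=\mathbf 1\{X_1^s>0\}.$$
We may take $\mathcal B_j(0)=[0,B]$. Each target $\pi_s$ has $\pi_s(0)=0$ and menu $e_1,\dots,e_K$.

- For $K=1$, let $\pi_s(e_1)=s$, with $s\in[\frac14,\frac12]$.
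- For $K\ge2$, let $\pi_s(e_1)=\frac12$ and $\pi_s(e_i)=\frac12+s_i$ for $i\ge2$, with $s\in[\frac14,\frac12]^{K-1}$.

Let $f_0$ be a product of standard log-normal densities, and choose $L_0$ so that $f_0\in\mathcal F(\beta,L_0/2)$.

In any logging menu, only the nearest accepted point on each axis can be chosen. Let $t_j$ be its break-even, with $t_j=0$ if there is no such point. Its utility is $1-\alpha_j/t_j$. Given the menu, the agent's record is determined by which of these $K+1$ options, including staying, is taken. With $S(t)=\mathbb P(\alpha\ge t)$, their probabilities are
$$P_0(t)=S(t),\qquad P_j(t)=-t_j\int_0^1(\partial_jS)(ut)\,du\quad(1\le j\le K). \tag{7}$$
The second formula follows by conditioning on $\alpha_j=ut_j$. For $K\ge2$, the same argument gives
$$V(\pi_s)=-\int_0^{1/2}(\partial_1S)(u,u+s_2,\dots,u+s_K)\,du. \tag{8}$$

We use Le Cam's bound. If two laws of the logs have Kullback–Leibler divergence at most $1/2$, their total variation distance is at most $1/2$. Every estimator then has expected error at least a quarter of the difference in values, under one of the two laws.

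### C.2 Perturbations seen by few menus

Let $H$ be smooth and supported in $[\frac18,1]^K$. Put
$$G(a)=a\cdot\nabla H(a),\qquad f_H=f_0+(-1)^KDG .$$
The function $DG$ integrates to zero in each coordinate. So if $|DG|\le f_0/2$, then $f_H$ is a density with the same proper marginals as $f_0$. Its survival function is that of $f_0$ plus $G$.

The reason for this choice of $G$ is the identity
$$(\partial_jG)(ut)=\frac{d}{du}\big[u\,(\partial_jH)(ut)\big].$$
By (7), passing from $f_0$ to $f_H$ changes $P_0(t)$ by $t\cdot\nabla H(t)$, and changes $P_j(t)$ by $-t_j\partial_jH(t)$. All these changes vanish unless $t$ lies in the support of $H$.

Under $f_0$, each $P_j$ is continuous and positive on $[\frac18,1]^K$. Under $f_H$, it is at least half as large. Bounding KL by $\chi^2$ and applying the chain rule gives, for any adaptive rule,
$$\mathrm{KL}(\mathbb P_{f_0}\,\|\,\mathbb P_{f_H})\le C\sum_{m=1}^n\mathbb E_{f_0}|\nabla H(t^{(m)})|^2, \tag{9}$$
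where $t^{(m)}$ describes the menu shown to agent $m$.

### C.3 The case $K\ge2$

Use the coordinates $z_1=a_1$ and $z_i=a_i-a_1-s_i$ for $i\ge2$. In them,
$$\partial_{a_1}=\partial_{z_1}-\sum_{i\ge2}\partial_{z_i},\qquad\partial_{a_i}=\partial_{z_i}\ \ (i\geq2),\qquad a\cdot\nabla=z_1\partial_{z_1}+\sum_{i\ge2}(z_i+s_i)\partial_{z_i}.$$
Fix a smooth probability density $\chi$ supported in $[\frac18,\frac38]$. Fix a smooth $\xi$ supported in $[-\frac18,\frac18]$ and equal to 1 on $[-\frac1{16},\frac1{16}]$. For $\mathbf j$ with $j_1=0$ and $j_2=j^*$, and a small constant $c_0>0$, define
$$H_{\mathbf j}=c_0\,2^{-b(\mathbf j)}\,\chi(z_1)\,\frac{z_2^2}{2}\prod_{i\ge2}\xi(2^{j_i}z_i),\qquad G_{\mathbf j}=a\cdot\nabla H_{\mathbf j}.$$
These functions are supported in $[\frac18,1]^K$. For each multi-index $\mathbf r$,
$$|\partial_z^{\mathbf r}H_{\mathbf j}|\le C_{\mathbf r}\,c_0\,2^{-b(\mathbf j)-2j^*+\sum_ir_ij_i}. \tag{10}$$

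**Smoothness.** The operator $a\cdot\nabla$ costs a factor $2^{j^*}$ in (10), and $D$ costs $2^{j^*+|\mathbf j|}$. So the derivatives of $DG_{\mathbf j}$ of order $r$ are bounded by $C_rc_02^{(r-\beta)j^*}$. Interpolating between consecutive orders gives $\|DG_{\mathbf j}\|_{C^\beta}\le Cc_0$. For small $c_0$, we therefore have $|DG_{\mathbf j}|\le f_0/2$ and $f_{H_{\mathbf j}}\in\mathcal F(\beta,L)$.

**Separation.** Near the line $z_2=\dots=z_K=0$,
$$G_{\mathbf j}=c_02^{-b(\mathbf j)}\big[z_1\chi'(z_1)z_2^2/2+\chi(z_1)(z_2+s_2)z_2\big].$$
On the line, $\partial_{a_1}G_{\mathbf j}=-c_02^{-b(\mathbf j)}s_2\chi(z_1)$. By (8), the value increases by
$$c_02^{-b(\mathbf j)}s_2\ge c_02^{-b(\mathbf j)}/4 .$$

**Information.** By (10), $|\nabla H_{\mathbf j}|\le Cc_02^{-b(\mathbf j)-j^*}$. The gradient vanishes unless $|z_i|\le2^{-j_i}$ for all $i\ge2$.

For part (b) of the theorem, take $\mathbf j=(0,N,0,\dots,0)$. Then (9) is at most $Cc_0^2n2^{-(2\beta+4)N}$, and the separation is of order $2^{-(\beta+1)N}$. Choosing $2^N\asymp n^{1/(2\beta+4)}$ and $c_0$ small gives the lower bound $c_1r_n^*$.

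For part (a), fix the rule. The law of the menus under $f_0$ does not depend on $s$. Let $H=\sum_{\mathbf j\in\mathcal M}H_{\mathbf j}$ for a finite set $\mathcal M$, and average (9) over $s$ uniform on its cube. For fixed $t$, this amounts to integrating over $z_2,\dots,z_K$. Since $j_1=0$,
$$2^{-b-j^*}=2^{-b-v/2}\,2^{|\mathbf j|/2}.$$
Lemma B.1 then shows that, provided $f_H$ meets the conditions of C.2, some $s$ satisfies
$$\mathrm{KL}\le Cc_0^2\,n\sum_{\mathcal M}2^{-2b(\mathbf j)-v(\mathbf j)},\qquad\text{separation}\ge\frac{c_0}4\sum_{\mathcal M}2^{-b(\mathbf j)}. \tag{11}$$

- **$\beta<2$.** Take the single index $(0,N,0,\dots,0)$. Then $b=(\beta+1)N$ and $2b+v=(2\beta+5)N$.
- **$\beta>2$.** Take the single index $(0,N,\dots,N)$. Then $b=(\beta+K-1)N$ and $2b+v=(2\beta+3K-1)N$.

In both cases, choosing $2^{2b+v}\asymp n$ and $c_0$ small gives the lower bound $c_1r_n$.

- **$\beta=2$.** Let $\mathcal M$ consist of the indices in which $j_1=0$, each of $j_3,\dots,j_K$ is a multiple of 3 in $[0,N/K]$, and $j_2=N-\frac13\sum_{i\ge3}j_i$. Then $j_2=j^*$, $b=v=3N$, and $|\mathcal M|\asymp N^{K-2}$.

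We must check that this sum is still smooth. For $i\ge3$, the function $G_{\mathbf j}$ does not depend on $z_i$ in the region $|2^{j_i}z_i|<\frac1{16}$. As $D$ contains $\partial_{z_i}$, the function $DG_{\mathbf j}$ is supported where $\frac1{16}\le|2^{j_i}z_i|\le\frac18$ for all $i\ge3$. Two distinct members of $\mathcal M$ differ by at least 3 in some such $j_i$, so these supports are disjoint. All derivatives of $\sum_{\mathcal M}DG_{\mathbf j}$ up to order two are therefore bounded by $Cc_0$. For small $c_0$, we again have $|DG|\le f_0/2$ and $f_H\in\mathcal F(2,L)$.

Choose $N$ with $2^{9N}\asymp n|\mathcal M|$. In (11), the divergence is at most $Cc_0^2$. The separation is of order
$$|\mathcal M|\,2^{-3N}\asymp n^{-1/3}(\log n)^{2(K-2)/3}=r_n .$$

### C.4 The case $K=1$

Here $V(\pi_s)=1-S(s)$, and a menu reveals only $\mathbf 1\{\alpha\ge t\}$. Add to the survival function of $f_0$ a smooth $G$ supported in $[\frac18,\frac58]$, with $|G'|\le f_0/2$. As in (9), the divergence is at most $C\sum_m\mathbb E_{f_0}G(t^{(m)})^2$.

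For (a), take $G(a)=c_02^{-(\beta+1)N}\xi(2^N(a-s))$. Then $\|G'\|_{C^\beta}\le Cc_0$, and the separation is $c_02^{-(\beta+1)N}$. The divergence averaged over $s$ is at most $Cc_0^2n2^{-(2\beta+3)N}$. Choose $2^N\asymp n^{1/(2\beta+3)}$.

For (b), take $G(a)=c_0n^{-1/2}\xi(a-s)$. The divergence is at most $Cc_0^2$, and the separation is $c_0n^{-1/2}$. This completes the proof of Theorem 3.6. ∎

## Appendix D Proof of Proposition 3.7

Construct $\psi_x$ and $\phi_x$ with $\hat\mu(t,x)=t$. Then $\psi_X(\alpha)$ is the probability that a rejected agent is finally accepted under the target. Hence
$$V(\pi)=\mathbb E\big[\pi(X)Y(1)+(1-\pi(X))\{Y(0)+(Y(1)-Y(0))\psi_X(\alpha)\}\big].$$
Let $M=\mathbf 1\{X^s\ne X\}$, and define the bounded, observable variables
$$Y^1=\frac{YT^b}{\pi_0(X)},\qquad Y^0=\frac{IY(1-T^s)}{\rho(X)(1-M\pi_0(X^s))},$$
$$\Gamma=\mathbf 1\{U^\uparrow\text{ finite}\}\Big[Y^1-\frac{IY}{\rho(X)}\Big(\frac{T^s}{\pi_0(X^s)}+1-M\Big)\Big].$$
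The estimator is
$$\mathbb P_n\Big[\pi(X)Y^1+(1-\pi(X))\Big\{Y^0+\Gamma\,\frac{D\phi_X(U)}{q_X(U)}\Big\}\Big].$$

Condition on $(X,\alpha,Y(0),Y(1),U)$. This determines whether the agent would move if probed. Call that indicator $M^*$. The variables $Y^1$ and $Y^0$ have conditional means $Y(1)$ and $Y(0)$. The bracket in $\Gamma$ has conditional mean
$$Y(1)-M^*Y(1)-(1-M^*)Y(0)=(1-M^*)(Y(1)-Y(0)).$$
By Lemma 2.1, $\Gamma$ has conditional mean $\mathbf 1\{U\le\alpha^\downarrow\}(Y(1)-Y(0))$. Integrating over $U$ bounds the bias by
$$2\,\mathbb E\big[(1-\pi(X))\,|\phi_X(\alpha^\downarrow)-\psi_X(\alpha)|\big].$$
The variance is at most $Cn^{-1}\big(1+\sup_x\int(D\phi_x)^2/q_x\big)$.

With $\phi_x$ from Section 3.1, the bias is at most $8\varepsilon_n(F)$, and Appendix A.2 gives consistency. With $\phi_x$ from Appendix B.3 and $\beta=0$, the first bound in (5) controls the absolute approximation error. The same calculation then gives the stated rates. ∎
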